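\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bX}{\bm{X}}
\newcommand{\Dir}{\mathrm{Dir}}

\title{Exact minimax risk of discretization by moving regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The moving region method uses a sample of size $n$ to divide the space into $p+1$ regions of nearly equal probability. Sheena showed that the $f$-divergence risk of one such method is asymptotically $p/(2n)$, the same as for fixed regions. We ask how small the risk can be made when the regions are chosen in the best possible way.

For the $\chi^2$-divergence, we prove that the minimax risk over all densities is exactly $p/\{(n+1)(n+2)\}$, for all $n$ and $p$ and in every dimension. The optimal rule is randomized, and the lower bound comes from Kingman's coalescent. For the Hellinger distance, the minimax risk is asymptotically $p/n^2$ whenever $p=o(n^2)$.

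If the rule is nonrandomized, or if its regions are convex, statistically equivalent blocks are exactly minimax for every $f$-divergence, and the risk is of order $p/n$. Randomization therefore raises the number of nearly equiprobable regions that can be cut from $o(n)$ to $o(n^2)$.
\end{abstract}
\noindent MSC(2020) \textit{Subject Classification}: Primary 62C20, Secondary 62G15, 05D10

\section{Introduction}
One way to discretize an unknown continuous distribution is to let a sample of size $n$ determine $p+1$ regions and to assign the probability $1/(p+1)$ to each. Sheena \cite{S1,S2} calls this the ``moving region method.'' Its risk is the expected $f$-divergence between the assigned and the true probabilities of the regions. For a recursive partition by order statistics, Theorem 3 of \cite{S2} gives the risk
\begin{equation}\label{sheena}
\frac{p}{2n}+o(n^{-1}).
\end{equation}
This value determines the bias correction in his criterion for the resemblance between a mother and a model distribution. Fixed regions with sample frequencies have the same leading term, and the advantage of moving intervals found in \cite{S1} is only of order $n^{-2}$.

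The recursive partition is one choice among many. Is \eqref{sheena} a feature of that choice, or is it unavoidable? More precisely, what is the smallest risk that a moving region method can guarantee for every mother distribution? We obtain the following answers.
\begin{enumerate}
\item For the $\chi^2$-divergence, the smallest guaranteed risk is exactly $p/\{(n+1)(n+2)\}$ (Theorem \ref{exact}). It is attained by a rule that draws an ordinary Borel partition with the help of random numbers.
\item For the $\alpha$-divergences with $-1<\alpha\le3$, it is $(1+o(1))p/n^2$ as $p/n^2\to0$ (Theorem \ref{asymp}).
\item For rules that are nonrandomized, or whose regions are convex or of bounded Vapnik--Chervonenkis (VC) dimension, \eqref{sheena} is unavoidable. We find the exact minimax risk of these rules for every $f$ (Theorem \ref{tame}).
\end{enumerate}

The closest earlier works are the following. The Dirichlet law of statistically equivalent blocks is due to Wald \cite{Wald} and Tukey \cite{Tukey}. Yu and Chow \cite{YC} and Yu \cite{Yu} proved that best invariant estimators of a continuous distribution function are minimax; see also \cite{JLM}. Theorem \ref{tame} is a counterpart for partitions. Its proof follows their idea of finding a distribution under which a given rule is nearly invariant, and it uses Ramsey's theorem as in \cite{MSM,ALMM}. Our main result, Theorem \ref{exact}, shows that for general rules even the rate given by order statistics is not optimal.

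Liang, Ren and Chen \cite{LRC} give lower bounds for the training-conditional coverage error of prediction sets produced by a restricted class of algorithms. Our bounds are exact, and Theorem \ref{exact} has no restriction on the rule. Lu, Noarov and Roth \cite{LNR} separate randomized from deterministic predictors in a calibration problem. Their predictors randomize at each new observation, whereas our partition is drawn once and then kept fixed.

Three further ideas are borrowed. The error of random labels is measured by a collision probability, as in the leftover hash lemma \cite{ILL}. The classification of finite sets of binary sequences by the order of their splittings appears in Blass \cite{Blass}. The random trees in our prior are those of Kingman \cite{Kingman}. To our knowledge, the optimal rule and the matching lower bounds are new.

Section \ref{sec:risk} defines the risk, and Section \ref{sec:methods} describes two discretization methods. Sections \ref{sec:all} and \ref{sec:tame} treat general and restricted rules, and Section \ref{sec:comp} compares them. The longer proofs are in the Appendix.

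\section{$f$-Divergence Risk}\label{sec:risk}
Let $\cX\triangleq[0,1)^k$, with Lebesgue measure $\mu$. Other boxes, including $\mathbb{R}^k$, reduce to this case by a change of coordinates. Let $n,p\ge1$ and
\[
K\triangleq p+1,\qquad m\triangleq(1/K,\ldots,1/K).
\]
Our $p$ is denoted by $p'$ in \cite{S2}. The sample $\bX=(X_1,\ldots,X_n)$ is i.i.d.\ from a mother distribution $P$, which is only assumed to have a density.

A \emph{rule} is a measurable map $c:\cX^n\times\Omega\times\cX\to\{0,\ldots,p\}$. Here $\Omega$ is a probability space, from which a \emph{seed} $\omega$ is drawn independently of the sample. The regions and their true probabilities are
\[
A_j\triangleq\{y\mid c(\bX,\omega,y)=j\},\qquad \hat m_j\triangleq P(A_j),\qquad j=0,\ldots,p.
\]

Let $f$ be convex on $(0,\infty)$ with $f(1)=f'(1)=0$ and $f''(1)=1$, and put $f(0)\triangleq f(0+)$. The divergence, the risk and the minimax risk are
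\begin{gather*}
D_f[m:\hat m]\triangleq\frac1K\sum_{j=0}^p f(K\hat m_j),\qquad ED_f(c,P)\triangleq E\bigl[D_f[m:\hat m]\bigr],\\
\cR_f(n,p)\triangleq\inf_c\sup_P ED_f(c,P).
\end{gather*}
The $\alpha$-divergence is given by $f_\alpha''(x)=x^{(\alpha-3)/2}$. In particular, $f_0(x)=2(1-\sqrt x)^2$ gives the Hellinger distance in the terminology of \cite{S2}, and $f_3(x)=(x-1)^2/2$ gives the $\chi^2$-divergence.

Let $\bm e_0,\ldots,\bm e_p$ be the unit vectors of $\mathbb{R}^K$, and put
\[
v(\bX,\omega,y)\triangleq\sqrt K\,(\bm e_{c(\bX,\omega,y)}-m).
\]
The inner product of two such vectors is $p$ if the labels agree and $-1$ otherwise. If $Y,Y'$ are two further independent observations from $P$, then
\begin{equation}\label{kernel}
2ED_{f_3}(c,P)=E\Bigl[K\sum_j\hat m_j^2-1\Bigr]=E\bigl\langle v(\bX,\omega,Y),v(\bX,\omega,Y')\bigr\rangle .
\end{equation}

We write $[y]_\ell$ for the half-open dyadic cube of side $2^{-\ell}$ that contains $y$, and call $\ell$ its \emph{level}. The uniform distribution on $[y]_\ell$ is denoted by $\mu_{y,\ell}$. Two classical results are used repeatedly. Lebesgue's differentiation theorem states that, for bounded measurable $\phi$,
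\begin{equation}\label{leb}
\int\phi\,d\mu_{y,\ell}\to\phi(y)\quad(\ell\to\infty)\qquad\text{for $\mu$-a.e.\ $y$}.
\end{equation}
Ramsey's theorem states that, if the $r$-element subsets of an infinite set are colored with finitely many colors, then all $r$-element subsets of some infinite subset have the same color.

\section{Discretization Methods}\label{sec:methods}
\subsection{Block Method}
Let $a=(a_0,\ldots,a_p)$ be nonnegative integers with sum $n+1$. The first coordinates of the observations cut $\cX$ into $n+1$ slabs, whose probabilities have the Dirichlet distribution $\Dir(1,\ldots,1)$. Joining $a_j$ consecutive slabs into $A_j$ gives
\[
\hat m\sim\Dir(a)\qquad\text{for every }P,
\]
where a coordinate with $a_j=0$ is zero. Cutting recursively along different coordinates, as in \cite{S2}, gives the same law, provided that an observation that has defined a cut is set aside afterwards \cite{Wald,Tukey}. Let $a^*$ be a vector whose entries differ by at most one. We call the rule with $a=a^*$ the \emph{block method}.

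\subsection{Random Label Method}
Suppose that the observations are distinct and that $y$ is not one of them. Let $\ell(y)$ be the least level at which $X_1,\ldots,X_n,y$ lie in $n+1$ different dyadic cubes, and put
\[
C(y)\triangleq[y]_{\ell(y)}.
\]
If $y'\in C(y)$, then $[y']_\ell=[y]_\ell$ for all $\ell\le\ell(y)$, so $C(y')=C(y)$. The cubes $C(y)$, which we call \emph{cells}, therefore form a countable partition of $\cX\setminus\{X_1,\ldots,X_n\}$. They are fine enough to separate the sample, and they become arbitrarily small near each observation.

Let the seed assign to every dyadic cube $C$ an independent label $\omega_C$, uniform on $\{0,\ldots,p\}$. The \emph{random label method} is
\[
c^*(\bX,\omega,y)\triangleq\omega_{C(y)},
\]
with $c^*\triangleq0$ in the null cases excluded above. Put $Q\triangleq\sum_CP(C)^2$, where the sum runs over the cells. Since the labels are independent,
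\begin{equation}\label{var}
E[K\hat m_j\mid\bX]=1,\qquad E[(K\hat m_j-1)^2\mid\bX]=pQ.
\end{equation}

\begin{lemm}\label{Q}
For every $P$,
\[
E[Q]\le\frac{2}{(n+1)(n+2)},\qquad E[Q^2]\le\frac{48}{n^4}.
\]
\end{lemm}
\begin{proof}
Define the \emph{depth} of a pair of points as the largest level at which they share a cube. We have $E[Q]=\Pr(Y'\in C(Y))$. If $Y'\in C(Y)$, then $\{Y,Y'\}$ is strictly deeper than every other pair among the $n+2$ points $\bX,Y,Y'$. At most one pair has this property, so exchangeability gives $E[Q]\le\binom{n+2}2^{-1}$.

Likewise, $E[Q^2]$ is the probability that $Y_1'\in C(Y_1)$ and $Y_2'\in C(Y_2)$ for four further observations. At the cost of a factor 2, we add the condition that $\{Y_1,Y_1'\}$ is at least as deep as $\{Y_2,Y_2'\}$. Then $\{Y_1,Y_1'\}$ is strictly deeper than every pair containing some $X_i$. Hence at most six pairs, itself included, are at least as deep as it is. In any configuration, at most six pairs have this property. Once the first pair is chosen, the second is determined, as the unique deepest pair of the remaining points. Thus $E[Q^2]\le12\binom{n+4}2^{-1}\binom{n+2}2^{-1}\le48/n^4$.
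\end{proof}

\section{Minimax Risk over All Rules}\label{sec:all}
\begin{theo}\label{exact}
For all $n,p,k\ge1$,
\[
\cR_{f_3}(n,p)=\frac{p}{(n+1)(n+2)},
\]
and the random label method is minimax.
\end{theo}
\begin{proof}
By \eqref{var} and Lemma \ref{Q}, $ED_{f_3}(c^*,P)=pE[Q]/2\le p/\{(n+1)(n+2)\}$. The lower bound is proved in Section \ref{app1}.
\end{proof}

The difficulty in the lower bound is that the inner product in \eqref{kernel} can be negative. A rule may fail to separate close pairs $Y,Y'$ and compensate with the other pairs, as the block method does. We show that, when the points split from one another in the order given by Kingman's coalescent, the other pairs contribute a sum of squares in the limit, so no compensation is possible.

The same constant holds asymptotically for other divergences, even when there are many more regions than observations.

\begin{theo}\label{asymp}
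Suppose that $f(0)<\infty$ and that $f(x)\le(x-1)^2/2$ for $x\ge1$. This holds for $f_\alpha$ with $-1<\alpha\le3$. If $n\to\infty$ and $1\le p=o(n^2)$, then
\[
\cR_f(n,p)=(1+o(1))\frac{p}{n^2},
\]
and the maximum risk of the random label method has the same asymptotic value.
\end{theo}
\begin{proof}
For $c^*$, put $W\triangleq K\hat m_0=\sum_CKP(C)1\{\omega_C=0\}$, so that the risk is $E[f(W)]$. Given $\delta>0$, choose $\eta\in(0,1)$ such that $f(x)\le(1+\delta)(x-1)^2/2$ for $x\ge1-\eta$.

Given $\bX$, the terms of $W$ are independent and nonnegative, and their second moments sum to $KQ$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $E[e^{-sW}\mid\bX]\le\exp(-s+s^2KQ/2)$ for $s\ge0$. Taking $s=\eta/(KQ)$, we get
\[
\Pr(W<1-\eta\mid\bX)\le\exp\{-\eta^2/(2KQ)\}\le4K^2Q^2/\eta^4.
\]
Since $f\le f(0)$ on $[0,1]$, \eqref{var} and Lemma \ref{Q} yield
\[
ED_f(c^*,P)\le(1+\delta)\frac p{n^2}+\frac{192f(0)}{\eta^4}\frac{K^2}{n^4}.
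\]
The last term is $o(p/n^2)$, which proves the upper bound. The lower bound is proved in Section \ref{app2}.
\end{proof}

\section{Minimax Risk over Tame Rules}\label{sec:tame}
The random label method uses a continuous seed and regions of unbounded complexity. We now show that both are necessary.

Call a rule \emph{tame} if, for every $\epsilon>0$, there is an $N$ with the following property: for every $\bm x\in\cX^n$ and all $y_1,\ldots,y_N\in\cX$, there are $i\ne j$ such that
\[
\Pr\nolimits_\omega\bigl(c(\bm x,\omega,y_i)\ne c(\bm x,\omega,y_j)\bigr)\le\epsilon .
\]

\begin{lemm}\label{suff}
A rule is tame in each of the following cases.
\begin{enumerate}
\item[(a)] The seed takes countably many values. This includes nonrandomized rules.
\item[(b)] All its regions belong to one class of finite VC dimension.
\item[(c)] All its regions are convex.
\end{enumerate}
\end{lemm}
\begin{proof}
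(a) Take $r$ seeds with total probability at least $1-\epsilon$. Among $K^r+1$ points, two have equal labels under all these seeds.

(b) The dual class has a finite VC dimension $d$ \cite{Assouad}. By Sauer's lemma, any $s$ sets of the class cut $\cX$ into at most $(s+1)^d$ atoms. Suppose that every two of $N$ points receive different labels with probability greater than $\epsilon$. By the union bound, $r=\lceil2\epsilon^{-1}\log N\rceil$ independent seeds separate all pairs with positive probability. Hence $N\le(Kr+1)^d$, which fails for large $N$.

(c) Finite subsets of disjoint convex sets are strictly separated by a hyperplane. On any finite set, a region therefore agrees with an intersection of $p$ half-spaces, and (b) applies.
\end{proof}

\begin{theo}\label{tame}
For every tame rule, there is a sequence of bounded densities along which the law of $\hat m$ converges to a mixture of the laws $\Dir(a)$, where $a$ runs over the nonnegative integer vectors with sum $n+1$.

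Consequently, the block method is minimax among tame rules for all $f,n,p,k$. For the $\chi^2$-divergence, its risk is
\begin{equation}\label{block}
\frac{p}{2(n+2)}+\frac{r(K-r)}{2(n+1)(n+2)},
\end{equation}
where $r$ is the remainder of $n+1$ on division by $K$.
\end{theo}
\begin{proof}
See Section \ref{app3}.
\end{proof}

For the block method with fixed $p$, the variable $\sqrt n(K\hat m_j-1)$ converges in law to $N(0,p)$, together with its second moment. Any $f$ in Theorem \ref{asymp} is bounded by a multiple of $(x-1)^2$. For these $f$, the minimax risk over tame rules is therefore \eqref{sheena}.

\section{Comparison of the Two Methods}\label{sec:comp}
\begin{coro}
Consider the Hellinger distance, and let $n\to\infty$. The minimax risk over tame rules tends to zero if and only if $p=o(n)$. The minimax risk over all rules tends to zero if and only if $p=o(n^2)$.
\end{coro}
\begin{proof}
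If $p=o(n)$, use $f_0\le4f_3$ and \eqref{block}. If $p/n$ stays away from zero along a subsequence, the entries of $a^*$ are bounded along it. For a fixed $a_j$, the variable $n\hat m_j$ is zero or has a nondegenerate gamma limit. Hence $K\hat m_j$ cannot tend to one in probability, and the risk stays away from zero.

For general rules, sufficiency follows from Theorem \ref{asymp}. Suppose that $p/n^2$ stays away from zero and $\cR_{f_0}(n,p)\to0$ along a subsequence. Put $\epsilon_n\triangleq\max\{\cR_{f_0}(n,p)^{1/2},1/n\}$, and take rules with maximum risk $o(\epsilon_n)$. Merge their regions into $K'=\lceil\epsilon_nn^2\rceil+1$ groups whose sizes differ by at most one. Merging does not increase the divergence. The merged $m$ has divergence $O((K'/K)^2)=O(\epsilon_n^2)$ from the uniform vector. Since $D_{f_0}^{1/2}$ is a metric, $\cR_{f_0}(n,K'-1)=o(\epsilon_n)$, which contradicts Theorem \ref{asymp}.
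\end{proof}

We add some remarks on the meaning and the limits of these results.
\begin{enumerate}
\item The ten-dimensional example of \cite{S2} has $p=4^{10}-1$. To guarantee a $\chi^2$-risk of $0.02$, a tame rule needs more than $2.6\times10^7$ observations. Over all rules, the smallest sufficient sample size is $7240$.
\item The results also apply to tolerance regions. If two labels are drawn with probabilities $\beta$ and $1-\beta$, Lemma \ref{Q} gives
\[
E[(P(A_0)-\beta)^2]\le\frac{2\beta(1-\beta)}{(n+1)(n+2)}.
\]
By the first part of Theorem \ref{tame}, a tame rule cannot guarantee less than $(1+o(1))\beta(1-\beta)/n$.
\item The random label method solves the one-sample problem and should not be used in the two-sample criterion of \cite{S2}. If $P'\le BP$ for a constant $B$, then $\sum_CP'(C)^2\le B^2Q$, so the regions are nearly equiprobable for $P'$ as well. For that criterion, the relevant result is Theorem \ref{tame}: no other choice of boxes or convex regions improves the distribution-free value \eqref{sheena}.
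\item The lower bounds concern the worst case over all densities. If the density is known to be at most $B$, random labels on the cubes of level $\ell$ have $\chi^2$-risk at most $pB2^{-k\ell}/2$. Reading these labels from the digits of $X_1$ costs only another factor $B$. Theorem \ref{tame} implies that no such removal of the seed works uniformly in $P$.
\end{enumerate}

\section{Appendix}
\subsection{Proof of the Lower Bound in Theorem \ref{exact}}\label{app1}
Fix a rule $c$ and $\epsilon\in(0,1)$.

\medskip\noindent
\textit{Step 1: Histories.} A \emph{history} on a set $V$ of size $N$ is a sequence of partitions $\pi_1,\ldots,\pi_N$ of $V$, where $\pi_1=\{V\}$ and $\pi_{i+1}$ arises by splitting one block of $\pi_i$ in two. A \emph{segment} is a pair $(i,B)$ with $B\in\pi_i$, and $i$ is its \emph{stage}. There are $\binom{N+1}2$ segments.

A history is restricted to a subset by restricting its partitions and deleting repetitions. An extension to one more element is determined by the segment from which the new element splits off as a singleton. Every history thus has the same number of extensions. It follows that the restriction of a uniformly random history is uniform. This is the consistency of the jump chain of the coalescent \cite{Kingman}.

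We identify a point of $\cX$ with its sequence of binary digits, each digit being an element of $\{0,1\}^k$. Let $\tau$ be a history on $V$, and let $\bm\ell=(\ell_1<\cdots<\ell_{N-1})$ be positive integers, with $\ell_0\triangleq0$ and $\ell_N\triangleq\infty$. We generate points $(Z_u)_{u\in V}$ as follows. At each digit position in $(\ell_{i-1},\ell_i]$, every block of $\pi_i$ receives a uniform digit, which is shared by its members. These digits are independent over blocks and positions.

Denote the resulting law by $\nu(\tau;\bm\ell)$, and call $\ell_i$ the level of the $i$th split. The marginal law on a subset of $V$ is the law associated with the restricted history and the levels of its splits.

\medskip\noindent
\textit{Step 2: Removing the dependence on the levels.} Let $V=\{1,\ldots,n,y,y'\}$, where $y,y'$ are two extra indices, and write $\bm Z=(Z_1,\ldots,Z_n)$. Define
\[
g(\tau;\bm\ell)\triangleq E\bigl\langle v(\bm Z,\omega,Z_y),v(\bm Z,\omega,Z_{y'})\bigr\rangle\in[-1,p],
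\]
where the points have the law $\nu(\tau;\bm\ell)$ and $\omega$ is independent of them. Color each $\bm\ell$ by the vector $(\lfloor g(\tau;\bm\ell)/\epsilon\rfloor)_\tau$. Ramsey's theorem gives an infinite set $\Lambda$ of levels and numbers $g(\tau)$ such that
\begin{equation}\label{homog}
|g(\tau;\bm\ell)-g(\tau)|\le\epsilon\qquad\text{for all $\tau$ and all $\bm\ell$ with entries in $\Lambda$}.
\end{equation}

Fix a history $t$ on $\{1,\ldots,n\}$. It has $S\triangleq\binom{n+1}2$ segments and $S\binom{n+2}2$ extensions to $V$. In an extension, exactly two splits leave the restriction to $\{1,\ldots,n\}$ unchanged. There are two possibilities.
\begin{itemize}
\item[(I)] The singletons $\{y\}$ and $\{y'\}$ split off separately, from segments $e$ and $e'$ of $t$. An ordered pair $(e,e')$ gives one extension if the stages differ. It gives two if the stages agree, one for each order of the two splits. The case $e=e'$ is allowed.
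\item[(II)] The block $\{y,y'\}$ splits off from a segment of $t$ and is divided later. In exactly $S$ of these extensions, its division is the last split.
\end{itemize}

\noindent
\textit{Step 3: Extensions of type (II).} Suppose that $\{y,y'\}$ is divided at level $s$. Given $\bm Z$, $\omega$ and the first $s$ digits of $Z_y$, the points $Z_y$ and $Z_{y'}$ are independent and uniform on $[Z_y]_s$. Hence
\begin{equation}\label{square}
g(\tau;\bm\ell)=E\Bigl|\int v(\bm Z,\omega,z)\,d\mu_{Z_y,s}(z)\Bigr|^2\ge0,
\end{equation}
and so $g(\tau)+\epsilon\ge0$.

If this division is the last split, we can let $s\to\infty$ in $\Lambda$ with the other levels fixed. The law of $(\bm Z,\omega,Z_y)$ does not depend on $s$, and $Z_y$ is uniform on a cube given $(\bm Z,\omega)$. By \eqref{leb} and dominated convergence, \eqref{square} tends to $|v|^2=p$. Thus $g(\tau)+\epsilon\ge p$ for these $S$ extensions, and
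\begin{equation}\label{II}
\sum_{\tau\text{ of type (II)}}(g(\tau)+\epsilon)\ge pS.
\end{equation}

\noindent
\textit{Step 4: Extensions of type (I).} Fix an integer $J$. Choose $\ell_1<\cdots<\ell_{n-1}$ in $\Lambda$ so that each interval $(\ell_{i-1},\ell_i)$, $i=1,\ldots,n$, contains a $J$-element set $\Lambda_i\subset\Lambda$. Here $\ell_0=0$ and $\ell_n=\infty$. Let $\bm Z\sim\nu(t;\bm\ell)$. For a segment $e=(i,B)$, any $b\in B$ and $s\in\Lambda_i$, put
\[
h(e,s)\triangleq\int v(\bm Z,\omega,z)\,d\mu_{Z_b,s}(z),\qquad H_e\triangleq\frac1J\sum_{s\in\Lambda_i}h(e,s).
\]

Suppose that $y$ splits off from $e=(i,B)$ at level $s$, and $y'$ from $e'=(i',B')$ at level $s'\ne s$. Given $\bm Z$, the points $Z_y$ and $Z_{y'}$ are then independent and uniform on $[Z_b]_s$ and $[Z_{b'}]_{s'}$, where $b'\in B'$. By \eqref{homog},
\[
E\langle h(e,s),h(e',s')\rangle\le g(\tau)+\epsilon
\]
for the corresponding extension $\tau$. If the stages of $e$ and $e'$ differ, averaging gives
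\[
E\langle H_e,H_{e'}\rangle\le g(\tau)+\epsilon .
\]
If they agree, the cases $s<s'$ and $s>s'$ give the two extensions $\tau,\tau'$, and $s=s'$ occurs in a fraction $1/J$ of the terms. Therefore
\[
2E\langle H_e,H_{e'}\rangle\le(g(\tau)+\epsilon)+(g(\tau')+\epsilon)+O(1/J).
\]
Summing over all ordered pairs $(e,e')$, we obtain
\[
\sum_{\tau\text{ of type (I)}}(g(\tau)+\epsilon)+O(1/J)\ \ge\ E\Bigl|\sum_eH_e\Bigr|^2+\sum_{i=1}^nE\Bigl|\sum_{e\text{ of stage }i}H_e\Bigr|^2\ \ge\ 0,
\]
where the implied constant depends only on $n$ and $p$. Let $J\to\infty$, add \eqref{II}, divide by $S\binom{n+2}2$, and average over $t$. For a uniformly random history $\tau$ on $V$, this gives
\begin{equation}\label{avg}
E[g(\tau)]\ge p\binom{n+2}2^{-1}-\epsilon .
\end{equation}

\noindent
\textit{Step 5: The prior.} Let $\ell_1<\cdots<\ell_{M-1}<L$ be elements of $\Lambda$. Draw a uniform history $\mathcal T$ on $\{1,\ldots,M\}$, then draw $(Z_1,\ldots,Z_M)\sim\nu(\mathcal T;\bm\ell)$, and put
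\[
P\triangleq\frac1M\sum_{u=1}^M\mu_{Z_u,L}.
\]
This random distribution has a bounded density.

We generate $\bX,Y,Y'$ from $P$ by first choosing $n+2$ independent uniform indices $u$. They are distinct with probability $1-O(1/M)$. Condition on $\mathcal T$ and on distinct indices. The digits of the $Z_u$ after position $L$ are already independent and uniform, so the observations have the same joint law as the selected $Z_u$. This law is $\nu(\tau;\bm\ell')$, where $\tau$ is the restriction of $\mathcal T$ and $\bm\ell'$ has entries in $\Lambda$. By Step 1, $\tau$ is uniform when we average over $\mathcal T$.

From \eqref{kernel}, \eqref{homog} and \eqref{avg}, the prior mean of $2ED_{f_3}(c,P)$ is at least
\[
p\binom{n+2}2^{-1}-2\epsilon-O(1/M).
\]
Letting $M\to\infty$ and then $\epsilon\to0$ gives the lower bound. \qed

\subsection{Proof of the Lower Bound in Theorem \ref{asymp}}\label{app2}
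Consider any sequence of rules. Put
\[
\theta\triangleq K/n^2,\qquad w\triangleq n^{-3/2}K^{-1/4},\qquad r_0\triangleq2/(nw)^2.
\]
Then
\begin{equation}\label{orders}
\theta\to0,\qquad nw\to0,\qquad r_0w=2\theta^{1/4}\to0,\qquad r_0/K=2\theta^{-1/2}\to\infty.
\end{equation}
Fix $0<t_0<T$, and let $M\triangleq\lfloor Tr_0\rfloor$, so that $Mw\to0$. We use the prior
\[
P\triangleq(1-Mw)\mu+w\sum_{i=1}^M\mu_{Z_i,L_i},
\]
where the $Z_i$ are i.i.d.\ uniform and the levels $L_i$ are chosen below.

The \emph{source} of an observation is the index of the component from which it is drawn, with source $0$ for $\mu$. Let $I$ be the largest positive index that is the source of at least two observations, with $I=0$ if there is none. Let $U$ be the set of indices $i>I$ that are the source of no observation, and put $R\triangleq|U|$.

\medskip\noindent
\textit{Step 1: Choice of the levels.} Condition on the sources. An observation that is the only one from a component $i\ge1$ is uniform and independent of the other observations, once $Z_i$ is integrated out. The law of $\bX$ therefore depends on the levels only through $L_1,\ldots,L_I$. Moreover, the $Z_i$ with $i\in U$ are i.i.d.\ uniform and independent of $\bX$, $\omega$ and the other $Z_i$.

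Let $\gamma>0$, and suppose that $L_1,\ldots,L_{i-1}$ have been chosen. There are finitely many source vectors with $i\in U$, and the law of $(\bX,\omega,Z_i)$ is already determined for each of them. By \eqref{leb}, we can choose $L_i$ so large that, for all these vectors,
\[
E\bigl[1-\mu_{Z_i,L_i}(A_{c(\bX,\omega,Z_i)})\bigm|\text{sources}\bigr]\le\gamma .
\]

Define $\tilde m$ like $\hat m$, with the same regions, but with $\mu_{Z_i,L_i}$ replaced by the point mass at $Z_i$ for $i\in U$. Then $E\|\hat m-\tilde m\|_1\le2\gamma$. As $D_f[m:\cdot\,]$ is continuous on the simplex, we can choose $\gamma=\gamma_n$ so that replacing $\hat m$ by $\tilde m$ changes the Bayes risk by at most $n^{-3}$.

\medskip\noindent
\textit{Step 2: The conditional risk.} Let $\mathcal G$ be generated by the sources, $\bX$, $\omega$ and $(Z_i)_{i\notin U}$, and put $q_j\triangleq\mu(A_j)$. Given $\mathcal G$, the coordinate $\tilde m_j$ is a constant plus $w$ times a binomial variable with parameters $R$ and $q_j$. Also, $\|\tilde m-q\|_1\le2Mw\to0$. We claim that, uniformly on the event $R\ge t_0r_0$,
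\begin{equation}\label{cond}
E\bigl[D_f[m:\tilde m]\bigm|\mathcal G\bigr]\ge(1-o(1))\frac{pRw^2}2=(1-o(1))\frac p{n^2}\frac R{r_0}.
\end{equation}
It suffices to check this along sequences of conditioning values for which $\|q-m\|_1$ either stays away from zero or tends to zero. Note that $R/r_0\le T$.

For each $\eta\in(0,1)$, convexity gives $\kappa>0$ with $f(x)\ge\kappa(|x-1|-\eta)$. Hence $D_f[m:\tilde m]\ge\kappa(\|\tilde m-m\|_1-\eta)$. In the first case, the left side of \eqref{cond} therefore stays away from zero, while the right side tends to zero.

In the second case, Markov's inequality shows that $|Kq_j-1|\le\|q-m\|_1^{1/2}$ for a fraction $1-o(1)$ of the indices $j$. Uniformly for these $j$, \eqref{orders} gives $Rq_j(1-q_j)\sim Rp/K^2\to\infty$. By the central limit theorem, we can write
\[
K\tilde m_j=1+\sigma_j(b_j+W_j),\qquad \sigma_j^2\sim pRw^2\to0,
\]
where $b_j$ is a constant and $W_j$ converges in law to a standard normal variable $\xi$.

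Fix $B>0$. Since $f$ is monotone on each side of 1, we have
\[
f(1+\sigma_ju)\ge(1-o(1))\,\sigma_j^2\min(u^2,B)/2
\]
uniformly in $u\ge-1/\sigma_j$. The functions $u\mapsto\min((b+u)^2,B)$ are uniformly bounded and uniformly Lipschitz, so
\[
\inf_bE\min((b+W_j)^2,B)\to\inf_bE\min((b+\xi)^2,B)=E\min(\xi^2,B).
\]
The equality holds because the normal density is symmetric and unimodal. Averaging over $j$ and letting $B\to\infty$ proves \eqref{cond}.

\medskip\noindent
\textit{Step 3: The size of $R$.} Fix $t\in(0,T)$, and let $r=\lceil tr_0\rceil$. The number $H$ of observations from the last $r$ components is binomial with mean $nrw\to\infty$. Hence $H^2/(2r)\to t$ in probability. Their sources are distinct with probability
\[
E\prod_{i<H}(1-i/r)\to e^{-t},
\]
and in that case $I\le M-r$. The number of observations with a positive source has mean $nMw=o(r_0)$. By the continuity of $e^{-t}$, it follows that $\liminf\Pr(R\ge tr_0)\ge e^{-t}$ for all $t\in(0,T)$.

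Combining this with \eqref{cond} and Fatou's lemma, we obtain
\[
\liminf\frac{n^2}p\sup_PED_f(c,P)\ge\liminf E\Bigl[\frac R{r_0}1\{R\ge t_0r_0\}\Bigr]\ge\int_{t_0}^Te^{-t}dt .
\]
Finally, let $t_0\to0$ and $T\to\infty$. \qed

\subsection{Proof of Theorem \ref{tame}}\label{app3}
\textit{Step 1: Reduction to a sequence of points.} Apply \eqref{leb} on $\cX^{n+1}$ for each $\omega$, and use Fubini's theorem. Almost every $(\bm x,y)\in\cX^{n+1}$ then has the following property. If each of its $n+1$ points is replaced by an independent uniform point in its cube of level $L$, the probability that $c(\bm x,\omega,y)$ changes tends to zero as $L\to\infty$. This probability includes the seed.

Fix a sequence $z_1,z_2,\ldots$ in which every tuple with distinct indices has this property. Almost every i.i.d.\ uniform sequence will do.

\medskip\noindent
\textit{Step 2: Reduction to the order of the indices.} Indices $\bm i=(i_1<\cdots<i_n)$ divide the other indices into gaps numbered $0,\ldots,n$. For a permutation $\sigma$, put
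\[
\lambda(\bm i,\sigma;j)\triangleq c\bigl((z_{i_{\sigma(1)}},\ldots,z_{i_{\sigma(n)}}),\omega,z_j\bigr).
\]
Given $\epsilon>0$, there is an infinite set $\Lambda$ of indices within which the following hold for every $\sigma$.
\begin{enumerate}
\item[(i)] If $j,j'$ lie in the same gap of $\bm i$, then $\Pr_\omega(\lambda(\bm i,\sigma;j)\ne\lambda(\bm i,\sigma;j'))\le\epsilon$.
\item[(ii)] If $j_0<i_1<j_1<\cdots<i_n<j_n$, then the law of $(\lambda(\bm i,\sigma;j_g))_{g=0}^n$ is within $\epsilon$ in total variation of a law $\rho_\sigma$ that does not depend on the indices.
\end{enumerate}
To obtain (i), treat each $\sigma$ and each gap $g$ in turn. In an $(n+2)$-element set, let $j,j'$ be the $(g+1)$th and $(g+2)$th smallest elements, and color the set according to whether the inequality holds. The inequality cannot fail throughout an infinite set, because we could place arbitrarily many indices in gap $g$ and contradict tameness. Ramsey's theorem thus gives (i). To obtain (ii), color the $(2n+1)$-element sets by approximations of the $n!$ laws from a finite $\epsilon$-net, and apply Ramsey's theorem again.

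\medskip\noindent
\textit{Step 3: The limit law.} Let $\Lambda_M$ consist of $M$ elements of $\Lambda$, and put $P\triangleq M^{-1}\sum_{j\in\Lambda_M}\mu_{z_j,L}$. With probability $1-O(1/M)$, the observations come from distinct components, and all $n+1$ gaps in $\Lambda_M$ are nonempty. We condition on this event. The ordered indices $\bm i$ and their order of appearance $\sigma$ are then independent.

Let $G_g$ be the size of gap $g$ divided by $M$. As $M\to\infty$, the vector $(G_0,\ldots,G_n)$ converges in law to $\Dir(1,\ldots,1)$. Let $j_g$ be the least element of gap $g$, and put $\lambda_g\triangleq\lambda(\bm i,\sigma;j_g)$. Step 1 and (i), applied to each unsampled component, give
\[
\limsup_{L\to\infty}E\Bigl\|\hat m-\sum_{g=0}^nG_g\bm e_{\lambda_g}\Bigr\|_1\le2\epsilon+\frac nM .
\]

By (ii), we can change $(\lambda_g)$ on an event of probability at most $\epsilon$ so that its law given $(\bm i,\sigma)$ is $\rho_\sigma$. It is then independent of $(G_g)$. Summing the coordinates of a $\Dir(1,\ldots,1)$ vector according to fixed labels gives $\Dir(a)$, where $a_j=\#\{g\mid\lambda_g=j\}$.

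Now let $\epsilon\to0$, choosing $M$ and then $L$ sufficiently large for each $\epsilon$. Along a subsequence on which the law of $a$ converges, we obtain the first assertion.

\medskip\noindent
\textit{Step 4: Optimality of $a^*$.} The divergence is nonnegative and lower semicontinuous. By Step 3, the maximum risk of a tame rule is at least
\[
\min_a\frac1K\sum_{j=0}^p\varphi(a_j),\qquad \varphi(b)\triangleq Ef\Bigl(K\sum_{g<b}G_g\Bigr),
\]
where now $(G_g)\sim\Dir(1,\ldots,1)$.

Convexity gives $f(x)+f(x+u+u')\ge f(x+u)+f(x+u')$ for $x,u,u'\ge0$. For $b'\ge b+2$, let $x,u,u'$ be $K$ times the sums of disjoint groups of $b$, $1$ and $b'-b-1$ coordinates. Exchangeability yields
\[
\varphi(b)+\varphi(b')\ge\varphi(b+1)+\varphi(b'-1).
\]
The minimum is therefore attained at $a^*$. The block method is nonrandomized and has this risk for every $P$, so it is minimax among tame rules.

Finally, the block method satisfies
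\[
E[\hat m_j^2]=\frac{a_j^*(a_j^*+1)}{(n+1)(n+2)},\qquad K\sum_j(a_j^*)^2=(n+1)^2+r(K-r).
\]
Substituting these into \eqref{kernel} gives \eqref{block}. \qed

\end{document}
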